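\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,stmaryrd}

\newcommand{\col}{\,{:}\,}
\newcommand{\may}[1]{\langle{#1}\rangle}
\newcommand{\sem}[1]{\llbracket{#1}\rrbracket}
\newcommand{\RBB}{{\mathsf{RBB}}}
\newcommand{\Ver}{{\mathsf{Ver}}}
\newcommand{\St}{{\mathsf{St}}}
\newcommand{\Rng}{{\mathsf{Rng}}}
\newcommand{\X}{{\mathcal{X}}}
\newcommand{\Y}{{\mathcal{Y}}}
\newcommand{\K}{{\mathcal{K}}}
\newcommand{\Ar}{{\mathcal{A}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Knowledge, False Lemmas, and the Definability\\ of Adequate Reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can one say what makes a reason good enough for knowledge?
\'Egr\'e, Marty, and Renne identify knowledge with belief based on an
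\emph{adequate} reason, and they leave adequacy primitive. The
classical ways of completing such an account involve a quantifier:
there must be no false lemma, or no true defeater. We let this
quantifier range over the statements of a language that contains the
notion being analyzed. We call a proposal \emph{coherent} if it can be
satisfied in every countable model, whatever further letters and
modalities the language has. We prove two impossibility theorems.
First, if a coherent theory is invariant under morphisms of models and
makes knowledge require a reason with no false lemma, then in every
model it allows that nothing is known. Second, with or without that
requirement, a definition by finite formulas in a finite vocabulary is
coherent if and only if its quantifiers can be eliminated. We also
show that whether the no-false-lemma definition has a solution in a
given countable model is a $\mathbf{\Sigma}^1_1$-complete problem,
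already for one reason and no propositional letters. The results
concern quantification over statements, and do not apply to
quantification over all sets of worlds.
\end{abstract}

\section{Introduction}

What has to be added to justified true belief to obtain knowledge?
Many replies to Gettier \cite{Get63} share a form. They add that there
is no statement of a certain bad kind: no false ground \cite{Cla63},
no falsehood supported by the agent's justification
\cite{Chi77,Sos74}, no truth that would defeat it \cite{LP69}.
Zagzebski \cite{Zag94} and Williamson \cite{Wil00} have argued, in
different ways, that the search for an added condition will not
succeed.

\'Egr\'e, Marty, and Renne \cite{EMR} provide a setting in which the
dispute can be made exact. In their logic $\RBB$ of reason-based
belief, the formula $r\col\varphi$ says that the reason $r$ supports
$\varphi$, and the symbol $r$ is itself a formula, saying that $r$ is
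adequate. The agent knows $\varphi$ when
$B(r\col\varphi)\land Br\land r$ holds for some $r$. The main
constraint on adequacy is the scheme
\begin{equation*}\tag{A}
  r\col\varphi\to(r\to\varphi)\enspace.
\end{equation*}
The authors offer only necessary conditions for adequacy. They concede
that their account may be circular, and they leave open whether
adequacy can be analyzed further. Their language has a feature that
bears on this question: $\varphi$ may contain $r$. So a condition that
surveys everything a reason supports must survey statements about
adequacy too. It is an equation with the unknown on both sides. We
call it \emph{coherent} if it has a solution in every countable case,
where a case may bring further letters and modalities of its own.

Our first goal is to show that the restriction to necessary conditions
is forced. Take any theory of adequacy, circular or not, that is
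invariant under morphisms of models and implies (A). If it is
coherent, then in every case it allows that no reason is adequate
(Theorem~\ref{thm:skeptic}). Invariance holds for all theories written
with support, belief, countable connectives, and quantifiers over
statements.

Our second goal is to determine which definitions are coherent when
(A) is not assumed. In a finite vocabulary, a definition by finite
formulas is coherent exactly when it is equivalent to one without
quantifiers (Theorem~\ref{thm:elim}). The pattern of quantifiers is
arbitrary. For such definitions, then, Russell's ban on quantifying
over a totality that involves the thing defined \cite{Rus08} loses
nothing that is coherent. The proof goes through a criterion of
coherence for all local Borel definitions of finitely many atoms
(Theorem~\ref{thm:stable}).

Our third goal is to examine the definition closest to \cite{EMR}, by
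which a reason is adequate just when it supports no falsehood. For one
reason, we find the universal frame classes closed under disjoint
unions over which it is coherent (Theorem~\ref{thm:classes}). We also
show that no Borel rule computes its solution on all the countable
frames where that solution is unique (Corollary~\ref{cor:borel}).

Halpern, Samet, and Segev \cite{HSS09} study the definability of
knowledge from belief in modal languages without propositional
quantifiers. For such languages our first result is an easy
consequence of unraveling \cite{BRV01}; the quantifiers are the
difficulty. Our counterexamples are relatives of Prior's paradoxes
\cite{Pri61} and of the Knower \cite{KM60}. The closest question we
know is that of Halbach, Leitgeb, and Welch \cite{HLW03}, who ask which
frames admit an interpretation of a necessity predicate. Stern
\cite{Ste21} treats a related question for subjunctive theories of
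knowledge. Those works obtain self-reference from a theory of syntax.
Our statements are ordinary propositional modal formulas, and we
classify the definitions as well as the frames.

In \S\ref{sec:informal} we introduce the problem through an example.
The framework is in \S\ref{sec:framework}, the general results are
discussed in \S\ref{sec:general}, and false lemmas are the topic of
\S\ref{sec:lemmas}. Formal statements and proofs are collected in the
appendix.

\section{Veridicality, Circularity, and Subject Matter}
\label{sec:informal}

\subsection{Veridicality}

In \cite{EMR} a reason is an accessibility relation. It is
\emph{veridical} at a world if $r\col\varphi\to\varphi$ holds there
for each formula $\varphi$, and it is modeled as adequate if the world
is accessible from itself. Veridicality depends only on which
statements are true. Reflexivity depends on whether the actual world
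is the very same world as one that the reason leaves open. It is
therefore natural to try the first as an analysis:
\begin{equation*}\tag{Ver}
  r\leftrightarrow(\forall\xi)(r\col\xi\to\xi)\enspace,
\end{equation*}
where $\xi$ ranges over statements.

\subsection{Circularity}
\label{sec:example}

Let the worlds be $0,1,2,\dots,\omega$, and let each access exactly
the smaller ones. All letters are false and nothing is believed. Write
$\may{r}\varphi$ for $\lnot(r\col\lnot\varphi)$. At a finite world $n$
the reason supports the falsehood $\lnot\may{r}^n\top$, so (Ver) makes
it inadequate there. At $\omega$ there are two options.
\begin{itemize}
\item If $r$ is adequate at $\omega$, then it supports the falsehood
  $\lnot r$.

\item If $r$ is inadequate at $\omega$, then it is inadequate
  everywhere. By induction, each formula has the same value at
  $\omega$ as at all sufficiently large $n$. So everything that $r$
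  supports at $\omega$ is true.
\end{itemize}
Both options contradict (Ver).\footnote{That an irreflexive limit
  point can satisfy every instance of the reflexivity axiom is
  familiar from work on modal incompleteness \cite{vB79}.} Anyone who
accepts (A) must say that the reason at $\omega$ is inadequate even
though it has no false lemma.

\subsection{Subject Matter}

One might hope to avoid the example by a more careful definition. To
assess all such attempts together, we need one assumption about what
an analysis is for. An analysis has a fixed vocabulary, but it should
apply whatever the agent is thinking about. She may be thinking about
cars or barns, or about what other people's reasons support. We
therefore allow a case to contain letters and modalities that the
analysis does not mention. They matter to it only by supplying
statements for its quantifiers to range over.

\section{A Framework for Analyses of Adequacy}
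\label{sec:framework}

\subsection{Pre-models, Ranges, and Cases}

Fix countable sets $P$ of letters, $R$ of reasons, and $Q$ of
\emph{epistemic atoms}, with $P\cap Q=\emptyset$. The atoms in $Q$ are
the ones to be analyzed. The main example is $Q=R$, but an atom may
also be read as ``the agent knows $p$.''

Following \cite{EMR}, a \emph{pre-model} $M$ has a nonempty set $W$ of
worlds and gives each $w\in W$ a set $V(w)\subseteq P$, sets
$r(w)\subseteq W$ for $r\in R$, and a family $N(w)\subseteq\wp(W)$ of
believed propositions. Throughout, $W$ is countable and each $N(w)$ is
a countable union of closed sets in the product topology on $\wp(W)$.
This covers both countable families and belief given by an
accessibility relation. Put
\[
  r\col X:=\{w\mid r(w)\subseteq X\}
  \quad\text{and}\quad
  BX:=\{w\mid X\in N(w)\}\enspace.
\]
\begin{itemize}
\item A \emph{range} on $M$ is a countable Boolean algebra
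  $\X\subseteq\wp(W)$ that contains the extension of each $p\in P$ and
  is closed under these operations. A reason $r$ is \emph{veridical at
  $w$ for $\X$} if $w\in X$ whenever $r(w)\subseteq X\in\X$.

\item A \emph{verdict} on $M$ is a function $A:Q\to\wp(W)$. A range
  \emph{contains} $A$ if it contains every $A(q)$. The verdict with
  all values empty is written $\emptyset$.

\item A \emph{case} $C$ on $M$ adds countably many further letters,
  each with an extension in $W$, and countably many further diamonds,
  each with a binary relation on $W$.

\item The \emph{statements} of $C$ are the finite formulas built from
  all its letters and the atoms in $Q$ by $\lnot$, $\lor$, the support
  operators, $B$, and the further diamonds.
\end{itemize}
A verdict $A$ gives each statement an extension in the usual way.
These extensions form a range, which we call $\Rng(C,A)$.

\subsection{Theories and Analyses}

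A \emph{theory} is a class $T$ of triples $(M,\X,A)$ consisting of a
pre-model, a range, and a verdict. A \emph{solution} of $T$ in a case
$C$ on $M$ is a verdict $A$ with $(M,\Rng(C,A),A)\in T$. The theory is
\emph{coherent} if it has a solution in every case. It is
\emph{coherent over} a class $\K$ of pre-models if it has a solution
in every case on a member of $\K$.

An \emph{analysis} is a function $D$ that assigns a verdict $D(M,\X)$
to each pre-model and range. We identify it with its graph, which is a
theory. Its solutions are the verdicts satisfying
\begin{equation*}\tag{Sol}
  A=D(M,\Rng(C,A))\enspace.
\end{equation*}

Theories and analyses can be written down with propositional
quantifiers \cite{Fin70}:
\[
  \delta ::= p\mid q\mid\xi\mid\lnot\delta\mid(\delta\lor\delta)\mid
  (r\col\delta)\mid B\delta\mid(\forall\xi)\delta
  \qquad(p\in P,\ q\in Q,\ r\in R)\enspace.
\]
In $(M,\X,A)$ the variables $\xi$ range over $\X$ and $q$ denotes
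$A(q)$. A \emph{sentence} is such a formula without free variables.
\emph{Infinitary} sentences may also use countable disjunctions, which
cover the quantifiers over reasons of \cite{EMR}. A set of sentences
gives the theory whose triples make them all true at every world. A
family $(\delta_q)_{q\in Q}$ of sentences without epistemic atoms gives
the analysis that assigns to $q$ the extension of $\delta_q$. We write
$\Ver$ for the analysis given by (Ver).

\subsection{Invariance}

A \emph{morphism} $f:M\to M'$ is a map on worlds such that, for all
$w$, $r$, and $X\subseteq W'$,
\[
  V(w)=V'(f(w)),\qquad f[r(w)]=r(f(w)),\qquad
  X\in N'(f(w))\text{ iff }f^{-1}X\in N(w)\enspace.
\]
Then $f^{-1}$ commutes with support and belief, so it sends ranges to
ranges. We also apply it to verdicts.
\begin{itemize}
\item A theory $T$ is \emph{invariant} if for every morphism
  $f:M\to M'$, membership of $(M',\X,A)$ in $T$ implies membership of
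  $(M,f^{-1}\X,f^{-1}A)$, and the converse holds when $f$ is onto.

\item An analysis $D$ is \emph{local} if
  \begin{equation*}\tag{Inv}
    D(M,f^{-1}\X)=f^{-1}D(M',\X)
  \end{equation*}
  for every injective morphism $f:M\to M'$ and every range $\X$ on
  $M'$.

\item An analysis $D$ is \emph{Borel} if for each $M$ the verdict
  $D(M,\X)$ is a Borel function of a sequence enumerating $\X$.
\end{itemize}
Theories given by infinitary sentences are invariant, and analyses
given by them are local and Borel (Lemma~\ref{lem:inv}).

\section{Is Adequacy Definable?}
\label{sec:general}

\subsection{Sufficient Conditions}

Call $T$ \emph{Gettier-proof} if whenever $(M,\X,A)\in T$ and
$w\in A(q)$ for some $q$, some reason is veridical at $w$ for $\X$.
This follows from (A). It asks for only one good reason, so it is
common ground between the two responses to the problem of mixed
reasons considered in \cite{EMR}.

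Theorem~\ref{thm:skeptic} says that a coherent, invariant,
Gettier-proof theory has the empty verdict as a solution in every
case. In particular, let $Q=R$ and let $\sigma$ be an infinitary
sentence without epistemic atoms that is true at some world of some
pre-model, for some range. Then the two principles
\[
  \sigma\to r
  \qquad\text{and}\qquad
  (\forall\xi)(s\col\xi\to(s\to\xi))\quad(s\in R)
\]
have no joint solution in some case. It does not matter how demanding
$\sigma$ is.

None of the three hypotheses can be dropped. Defining adequacy as
reflexivity is coherent and Gettier-proof. Declaring every reason
adequate is coherent and invariant. The analysis $\Ver$ is invariant
and Gettier-proof. Each of them sometimes excludes the empty verdict.

\subsection{Is Every Circle Vicious?}

A fallibilist will give up (A), and may still wish to define
adequacy by quantifying over statements. Call a verdict $A$
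\emph{stable} for $D$ on $M$ if
\[
  D(M,\X)=A\quad\text{for every range $\X$ that contains $A$}\enspace.
\]
A stable verdict solves (Sol) in every case on $M$.
Theorem~\ref{thm:stable} gives the converse for local Borel analyses
of finitely many atoms: coherence requires a stable verdict on every
pre-model. That verdict is already obtained from the smallest range
containing it. So it is never affected by a lemma or defeater that
needs vocabulary beyond that of the analysis and the epistemic atoms.

When $P$, $R$, and $Q$ are finite and $D$ is given by finite
sentences, Theorem~\ref{thm:elim} goes further: the analysis is
coherent if and only if its quantifiers can be eliminated. For
example, let $u$ say that the agent's source is unreliable, and
consider a simple no-defeater condition:
\[
  r\leftrightarrow(\forall\xi)(\xi\to\lnot B(\xi\to u))\enspace.
\]
Take two worlds $w,v$ with no successors and no true letters, and let
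$N(w)=\{\{v\}\}$ and $N(v)=\emptyset$. The right side holds at $w$ for
the range $\{\emptyset,W\}$ and fails there for $\wp(W)$. So its
quantifier cannot be eliminated, and there is a case in which the
definition has no solution.

The same construction underlies these theorems. We place a pre-model
next to infinitely many copies of it. On the copies the range is
large, and this settles the verdict there. On the original the large
range is concealed, and it becomes expressible if the verdict on the
original departs from that on the copies. The departure would thus
defeat itself. So the original must receive the same verdict as the
copies while keeping its small range.

\section{The Problem of False Lemmas}
\label{sec:lemmas}

\subsection{Can the cases be restricted?}

Every analysis given by sentences has a solution in every finite case
(Lemma~\ref{lem:inv}). One applies it to the statements without
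epistemic atoms, and the result makes nothing new expressible. The
small models used to depict Gettier's examples therefore do not
display the problem.

One may instead restrict the support relation. Consider one reason,
and a nonempty class of relations defined by universal first-order
sentences and closed under disjoint unions. By
Theorem~\ref{thm:classes}, $\Ver$ is coherent over the class if and
only if there is a finite bound on the length of paths through
irreflexive worlds. Transitivity and symmetry give no such bound. The
Euclidean condition does. Under it every reason supports its own
adequacy, read as reflexivity, so an inadequate reason always has a
false lemma, namely that it is adequate. The definition is then
coherent, but this instance of it explains nothing.

\subsection{What if the solution is unique?}

A last option is to use (Ver) only where it has exactly one solution.
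This does not yield an explicit definition.
Theorem~\ref{thm:clauses} shows that, with one reason and no other
vocabulary, the equation can impose any countable set of infinitary
clauses on its solutions. Hence the existence of a solution is
$\mathbf{\Sigma}^1_1$-complete. Moreover, no first-order formula about
the accessibility relation, even with identity and countable
connectives, defines the solution on all countable frames where it is
unique.\footnote{Bezem, Grabmayer, and Walicki \cite{BGW12} relate
  infinitary clauses to kernels of digraphs and obtain the
  corresponding completeness result for kernels; see also
  \cite{RRM13}. We follow them in reducing from clauses. Their
  equation says that a vertex is true iff all its successors are
  false, and ours needs a different construction.}

\section{Conclusion}

Can adequacy be analyzed? If its quantifiers range over statements,
then an invariant theory that respects (A) must either leave
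skepticism open everywhere or be unsatisfiable somewhere. This
supports the decision in \cite{EMR} to state only necessary
conditions. Giving up (A) does not rescue the quantifiers: in a finite
definition over a finite vocabulary, they are eliminable or they
produce a case with no solution.

The hypotheses show which positions remain. One can confine the
analysis to special cases, or accept that it sometimes gives no
verdict. One can also quantify over all sets of worlds, expressible or
not, in which event (Ver) just says that the reason is reflexive. We
have not determined whether the elimination theorem extends to
definitions that quantify over infinitely many reasons.

\appendix
\section{Technical Results}

\subsection{Basic Constructions}

The \emph{disjoint union} of countably many pre-models $M_i$ keeps
their letters and relations, and puts $X\in N(w)$ iff
$X\cap W_i\in N_i(w)$ for $w\in W_i$. The inclusions are morphisms. We
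call $X\cap W_i$ the \emph{trace} of $X$ on $M_i$.

The pre-model $M^\to$, a form of unraveling, has worlds
$W\times\omega$ and
\[
  V(w,n)=V(w),\qquad r(w,n)=r(w)\times\{n+1\},\qquad
  X\in N(w,n)\text{ iff }\{v\mid(v,n+1)\in X\}\in N(w)\enspace.
\]
All its relations are irreflexive, and the projection
$\pi:M^\to\to M$ is an onto morphism. Both constructions preserve our
assumption on $N$, since they take continuous preimages.

\begin{lemma}\label{lem:inv}
  A theory given by infinitary sentences is invariant. An analysis
  given by infinitary sentences satisfies (Inv) for all morphisms, is
  Borel, and has a solution in every case with finitely many worlds.
\end{lemma}
\begin{proof}
  Let $f$ be a morphism. By induction, the extension of a formula
  under the pulled-back range, verdict, and assignment is the preimage
  of its original extension. The quantifier step holds because the
  members of $f^{-1}\X$ are exactly the preimages of members of $\X$.
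  This gives invariance and (Inv).

  Given an enumeration of $\X$, a quantifier is a countable
  conjunction. Support is one too, and each $N(w)$ is Borel. So
  extensions are Borel functions of the enumeration.

  In a finite case, $\X:=\Rng(C,\emptyset)$ is closed under arbitrary
  intersections. By induction it contains the extension of each
  formula without epistemic atoms, under each assignment into $\X$. So
  it contains $A:=D(M,\X)$. Hence $\Rng(C,A)=\X$, and $A$ is a
  solution.
\end{proof}

\subsection{The Concealment Lemma}

Take $W\subseteq\omega$. A real $x\in2^\omega$ \emph{codes} $M$ if it
computes $W$, $V$, the relations, and, uniformly in $w$, a sequence of
binary trees whose sets of branches have union $N(w)$. Every pre-model
has a code. If $x$ codes $M$, then $r\col X$ and $BX$ are arithmetical
in $x$ and $X$.

\begin{lemma}[Concealment]\label{lem:conceal}
  Let $\X$ be a range on $M$, let $O$ be a one-world pre-model, and
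  let $x$ code $M$ and compute an enumeration of $\X$. There is a case
  $C$ on the disjoint union of copies $M_0,M_1,\dots$ of $M$ and
  countably many copies of $O$, with worlds coded by numbers, that has
  the following property. Let $A$ be any verdict on it. Write $A_n$
  and $\X_n$ for the traces of $A$ and $\Rng(C,A)$ on $M_n$, regarded
  as objects on $M$. Let $\Ar$ consist of the subsets of $W$ that are
  arithmetical in $x$ and finitely many sets $A(q)$. Then:
  \begin{enumerate}
  \item[(a)] $\X_n=\Ar$ for all $n\geq1$;
  \item[(b)] if $A_1=A_2=\cdots$ and $A_0\neq A_1$, then $\X_0=\Ar$;
  \item[(c)] if $A_0=A_1=A_2=\cdots$, the range $\X$ contains $A_0$,
    and $A$ is the same on all copies of $O$, then $\X_0=\X$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The worlds of $M_n$ are the pairs $(u,n)$ with $u\in W$. The copies
  of $O$ are worlds $\ell_k$ for $k\in\omega$ and $t(u,v,i)$ for
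  $u,v\in W$ and $i\in\{0,1\}$. Number all of these by a fixed
  computable coding of tuples. For each $X\in\X$ add a letter $p_X$
  with extension $X\times\omega$. Add diamonds with exactly the
  following edges.
  \begin{itemize}
  \item For each $x$-computable relation $S$ from worlds $\ell_k$ to
    arbitrary worlds, $\may{S}$ has the edges in $S$.
  \item For each $n\geq1$, $\may{s_n}$ leads from $(u,n)$ to $\ell_u$.
  \item For each $v\in W$, $\may{h_v}$ leads from every $(u,n)$ to
    $t(u,v,1)$ and to all $t(u',v,0)$ with $u'\neq u$.
  \item $\may{g}$ leads from $t(u,v,0)$ to all $(v,n)$ with $n\geq1$,
    and from $t(u,v,1)$ to all $(v,n)$ with $n\geq0$.
  \item $\may{b}$ leads from $t(u,v,i)$ to $\ell_u$.
  \end{itemize}
  Each letter and relation is computable from $x$. By induction, the
  extension of a statement is arithmetical in $x$ and the sets $A(q)$
  for the atoms occurring in it. So $\X_n\subseteq\Ar$ for all $n$.

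  We claim that for each $Y\in\Ar$ there is a statement $\psi_Y$ that
  holds at $\ell_k$ iff $k\in Y$. Fix computable bijections
  $\omega^m\to\omega$ for $m\geq1$, with the identity for $m=1$. Call
  $Z\subseteq\omega^m$ \emph{expressible} if some statement holds at
  $\ell_k$ exactly when $k$ codes a member of $Z$.
  \begin{itemize}
  \item An $x$-computable relation is expressed by $\may{S}\top$,
    where $S$ has a loop at the code of each of its members.
  \item The relation ``the $i$th coordinate is a world in $A(q)$'' is
    expressed by $\may{S}q$, where $S$ leads from the code of a tuple
    to its $i$th coordinate whenever that is a world.
  \item Expressible relations are closed under Boolean operations.
    They are also closed under projection: prefix $\may{S}$, where $S$
    leads from the code of a tuple to the codes of its extensions by
    one coordinate.
  \end{itemize}
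  These operations generate every member of $\Ar$, which proves the
  claim.

  For (a), the trace of $\may{s_n}\psi_Y$ on $M_n$ is $Y$.

  For (b), choose $v\in W$ and a statement $\lambda$, of the form $q$
  or $\lnot q$, that is true at $(v,0)$ and false at all $(v,n)$ with
  $n\geq1$. Then $\may{g}\lambda$ holds at $t(u,v,i)$ iff $i=1$. So
  \[
    \may{h_v}(\may{g}\lambda\land\may{b}\psi_Y)
  \]
  has trace $Y$ on $M_0$.

  For (c), we prove two claims by simultaneous induction on a
  statement $\varphi$.
  \begin{enumerate}
  \item[(1)] There is a single member of $\X$ that is the trace of
    $\varphi$ on $M_0$ and on each $M_n$ for which $\may{s_n}$ does
    not occur in $\varphi$.
  \item[(2)] For all $u,v$, the statement $\varphi$ has the same value
    at $t(u,v,0)$ and $t(u,v,1)$.
  \end{enumerate}
  Letters satisfy both claims by construction, and epistemic atoms do
  by hypothesis. The Boolean steps are immediate. For support and
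  belief, (1) follows from the closure of $\X$, and (2) follows
  because the value at a copy of $O$ depends only on the value of the
  argument at that world. The further diamonds remain.
  \begin{itemize}
  \item Claim (1). Statements beginning with $\may{S}$, $\may{g}$, or
    $\may{b}$ have empty trace on every $M_n$. Those beginning with
    $\may{s_m}$ have empty trace when $n\neq m$. By (2) for $\varphi$,
    the statement $\may{h_v}\varphi$ holds at $(u,n)$ iff $\varphi$
    holds at $t(u',v,0)$ for some $u'\in W$. This does not depend on
    $(u,n)$, so the common trace is $\emptyset$ or $W$.

  \item Claim (2). The two worlds have the same successors for every
    diamond except $\may{g}$, for which $t(u,v,1)$ has the one extra
    successor $(v,0)$. Choose $n\geq1$ such that $\may{s_n}$ does not
    occur in $\varphi$. By (1), $\varphi$ has the same value at
    $(v,0)$ and $(v,n)$. So the extra successor does not affect
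    $\may{g}\varphi$.
  \end{itemize}
  Claim (1) gives $\X_0\subseteq\X$, and the letters $p_X$ give the
  reverse inclusion.
\end{proof}

\subsection{Gettier-Proof Theories}

\begin{theorem}[No Sufficient Conditions]\label{thm:skeptic}
  If $T$ is coherent, invariant, and Gettier-proof, then
  $(M,\X,\emptyset)\in T$ for every pre-model $M$ and range $\X$. In
  particular, an analysis with these three properties always gives the
  empty verdict.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem:conceal} to $M^\to$ and $\pi^{-1}\X$, taking
  for $O$ a world with no successors and no beliefs. Let $A$ be a
  solution of $T$ in the resulting case $C$.

  At a copy of $O$ every reason supports $\bot$, so $A$ is empty
  there. Let $w$ be a world of the $n$th copy of $M^\to$, with
  $n\geq1$. By (a), some statement is false at $w$ and true at the
  other worlds of that copy. The relations are irreflexive, so every
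  reason supports this statement at $w$, and none is veridical. Hence
  $A_n=\emptyset$.

  If $A_0\neq\emptyset$, then (b) lets us repeat the argument on the
  copy with index $0$, which gives $A_0=\emptyset$. So $A$ is empty
  everywhere. By (c), the trace of $\Rng(C,A)$ on that copy is
  $\pi^{-1}\X$. Invariance under the inclusion gives
  $(M^\to,\pi^{-1}\X,\emptyset)\in T$, and invariance under the onto
  morphism $\pi$ gives $(M,\X,\emptyset)\in T$.
\end{proof}

The proof needs no irrationality in the agent. Suppose $Q=R$ and
belief in $M$ is given by a serial accessibility relation. At each
world of $C$ the agent's beliefs are then either absent or consistent
and deductively closed. So the axioms of $\RBB$ for the reasons in $R$
hold in $C$ under the empty verdict, which is also the verdict given
by reflexivity.

\subsection{The Criterion of Coherence}

We use Martin's cone theorem for Borel sets \cite{Mar68,Mar75}: a
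Borel subset of $2^\omega$ that is closed under Turing equivalence
contains or is disjoint from some cone $\{y\mid y\geq_T x\}$. Using it
to make an invariant Borel function constant is a standard step; see
\cite{Fri81} for applications of this kind to diagonalization.

\begin{theorem}[Stability]\label{thm:stable}
  Let $Q$ be finite and let $D$ be a local Borel analysis. Let $\K$ be
  a class of pre-models that is closed under isomorphism and countable
  disjoint unions and contains a one-world pre-model. Then $D$ is
  coherent over $\K$ iff every member of $\K$ has a stable verdict.
\end{theorem}
\begin{proof}
  A stable verdict $A$ is a solution, since $\Rng(C,A)$ contains $A$.

  Conversely, assume coherence and let $c$ code $M\in\K$. For
  $y\in2^\omega$ let $\Ar(y)$ consist of the subsets of $W$ that are
  arithmetical in $c\oplus y$. This is a range. It depends only on the
  Turing degree of $y$, and it has an enumeration that is a Borel
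  function of $y$. So the cone theorem applies to each of the
  countably many sets
  \[
    \{y\mid w\in D(M,\Ar(y))(q)\}\qquad(w\in W,\ q\in Q)\enspace.
  \]
  Countably many cones contain a common cone. Hence there are a real
  $x_0$ and a verdict $A^*$ such that
  \[
    D(M,\Ar(y))=A^*\quad\text{for all }y\geq_T x_0\enspace.
  \]

  We show that $A^*$ is stable. Let $\X$ contain $A^*$, and let $x$
  compute $c$, $x_0$, and an enumeration of $\X$. Apply
  Lemma~\ref{lem:conceal} with a one-world $O\in\K$. The resulting
  case is on a member of $\K$, so it has a solution $A$. Since $Q$ is
  finite, we can join $x$ and the sets $A(q)$ into one real $y$, and
  the family $\Ar$ of the lemma is $\Ar(y)$.

  By locality, $A_n=D(M,\X_n)$ for every $n$. Also $A$ is the same on
  all copies of $O$, because $O$ has only one range. By (a), $A_n=A^*$
  for $n\geq1$. If $A_0\neq A^*$, then (b) gives
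  $A_0=D(M,\Ar(y))=A^*$, a contradiction. So $A_0=A^*$. Now (c) gives
  $\X_0=\X$, and therefore $D(M,\X)=A^*$.
\end{proof}

\subsection{Elimination of Quantifiers}

\begin{theorem}[Elimination]\label{thm:elim}
  Let $P$, $R$, and $Q$ be finite, and let $D$ be given by finite
  sentences $(\delta_q)_{q\in Q}$ without epistemic atoms. The
  following are equivalent.
  \begin{enumerate}
  \item[(i)] $D$ is coherent.
  \item[(ii)] For each $q$ there is a sentence $\beta_q$ without
    quantifiers or epistemic atoms that has the same extension as
    $\delta_q$ in every pre-model, for every range.
  \item[(iii)] $D(M,\X)$ never depends on $\X$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Clearly (ii) implies (iii) and (iii) implies (i). Assume (i). By
  Lemma~\ref{lem:inv} and Theorem~\ref{thm:stable}, each $M$ has a
  stable verdict. It is unique, since any two verdicts lie in a common
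  range. Call it $\St(M)$. If $f:M\to M'$ is an injective morphism,
  then
  \begin{equation}\label{eq:restrict}
    \St(M)=f^{-1}\St(M')\enspace.
  \end{equation}
  To see this, apply (Inv) to a range on $M'$ that contains $\St(M')$
  and the image of $\St(M)$.

  \medskip\noindent\emph{Types.} Define finite sets $T_j$, and maps
  $\tau_j:W\to T_j$ on any pre-model, by
  \begin{align*}
    T_0&=\wp(P), & \tau_0(w)&=V(w),\\
    T_{j+1}&=\wp(P)\times\wp(T_j)^R\times\wp(\wp(T_j)), &
    \tau_{j+1}(w)&=\bigl(V(w),(\tau_j[r(w)])_{r},
      \{Y\mid\tau_j^{-1}Y\in N(w)\}\bigr).
  \end{align*}
  By induction, each condition $\tau_j(w)=t$ is expressed, uniformly
  in the pre-model, by a sentence without quantifiers or epistemic
  atoms.

  Call $M$ \emph{layered} if $W$ is partitioned into $W_0,\dots,W_h$
  as follows. For $w\in W_0$, all $r(w)$ and $N(w)$ are empty. For
  $w\in W_{j+1}$, we have $r(w)\subseteq W_j$, and whether
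  $X\in N(w)$ depends only on $X\cap W_j$. For $t\in T_j$, let $U_t$
  be the finite layered pre-model with disjoint layers
  $T_0,\dots,T_{j-1},\{t\}$. A world in layer $0$ is its own set of
  true letters. A world $(V,(Y_r)_r,\Y)$ in layer $i+1$ has letters
  $V$, has $r$-successors $Y_r$, and believes those $X$ with
  $X\cap T_i\in\Y$. Put
  \[
    E_j(q):=\{t\in T_j\mid t\in\St(U_t)(q)\}\enspace.
  \]

  \medskip\noindent\emph{Layered pre-models.} We prove by induction on
  $j$ that, for layered $M$ and $w\in W_j$,
  \begin{equation}\label{eq:layer}
    w\in\St(M)(q)\quad\text{iff}\quad\tau_j(w)\in E_j(q)\enspace.
  \end{equation}
  Let $t=\tau_j(w)$, and let $M_w$ be the restriction of $M$ to
  $W_0\cup\dots\cup W_{j-1}\cup\{w\}$. Its inclusion in $M$ is a
  morphism, so $\St(M_w)$ is the trace of $\St(M)$ by
  \eqref{eq:restrict}. The map $f:M_w\to U_t$ that acts as $\tau_i$ on
  layer $i$ is also a morphism, by the definition of $\tau_{i+1}$ and
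  the layering. Each set $\St(M_w)(q)$ is a union of fibers of $f$:
  this holds on the lower layers by the induction hypothesis, and
  $\{w\}$ is itself a fiber. So if $\Y$ is the range of all subsets of
  $U_t$, then $f^{-1}\Y$ contains $\St(M_w)$. Stability and (Inv) give
  \[
    \St(M_w)=D(M_w,f^{-1}\Y)=f^{-1}D(U_t,\Y)=f^{-1}\St(U_t)\enspace.
  \]
  Evaluating at $w$ proves \eqref{eq:layer}.

  \medskip\noindent\emph{Arbitrary pre-models.} Let $d$ bound the
  nesting depth of support and belief operators in the $\delta_q$.
  Let $\beta_q$ express $\tau_d(w)\in E_d(q)$. Given $M$ and $n$, let
  $G$ be the restriction of $M^\to$ to $W\times\{n,\dots,n+d\}$, with
  the successors and beliefs at level $n+d$ deleted. Then $G$ is
  layered, with $W\times\{n+d-j\}$ as layer $j$. The value of $\tau_j$
  at $(w,n+d-j)$ in $G$ equals its value at $w$ in $M$. So
  \eqref{eq:layer} shows that $(w,n)\in\St(G)(q)$ iff $\beta_q$ holds
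  at $w$.

  Choose a range $\Y$ on $M^\to$ that contains every level,
  $\St(M^\to)$, and $\St(G)$. Its trace on $G$ is a range, because the
  operations of $G$ agree with those of $M^\to$ except on the last
  level, where they are constant. For $j\leq d$, a formula of depth at
  most $j$ has the same value at $(w,n+d-j)$ in the two pre-models,
  when we use $\Y$ and an assignment in one and their traces in the
  other. This follows by induction on the formula, since support and
  belief consult only the next level. Applied to $\delta_q$, it shows
  that $\St(M^\to)$ and $\St(G)$ agree on level $n$. As $n$ was
  arbitrary,
  \[
    \St(M^\to)(q)=\pi^{-1}\sem{\beta_q}_M\enspace.
  \]

  Finally, let $\X$ be any range on $M$. It contains each
  $\sem{\beta_q}_M$, so $\pi^{-1}\X$ contains $\St(M^\to)$. Hence
  \[
    \pi^{-1}D(M,\X)=D(M^\to,\pi^{-1}\X)=\St(M^\to)\enspace.
  \]
  Since $\pi$ is onto, $D(M,\X)(q)=\sem{\beta_q}_M$. This is (ii).
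\end{proof}

\subsection{Veridicality over Universal Classes}

From now on $Q=R=\{r\}$. A \emph{path} is a sequence of worlds,
possibly with repetitions, each of which accesses the next. We use the
following restatement: $r$ is veridical at $w$ iff every member of the
range that contains $w$ also contains a successor of $w$.

\begin{theorem}\label{thm:classes}
  Let $\K$ be the class of all pre-models whose accessibility relation
  satisfies a given set of universal first-order sentences. Assume
  that $\K$ is nonempty and closed under countable disjoint unions.
  Then $\Ver$ is coherent over $\K$ iff, for some $n$, no member of
  $\K$ has a path of $n$ irreflexive worlds.
\end{theorem}
\begin{proof}
  Universal sentences are preserved by substructures. So $\K$ contains
  a one-world pre-model, and Theorem~\ref{thm:stable} applies.

  Suppose the bound exists. We show that the set of reflexive worlds
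  is a stable verdict. Let $\X$ contain it. The reason is veridical at
  every reflexive world. Let $X_k$ be the set of worlds that begin a
  path of $k$ irreflexive worlds. Then $X_k\in\X$, since
  $X_{k+1}=X_1\cap\may{r}X_k$. For irreflexive $w$, take the largest
  $k$ with $w\in X_k$. No successor of $w$ lies in $X_k$, so $r$ is
  not veridical at $w$.

  Suppose there is no bound. By compactness, some relation satisfying
  the sentences has an infinite path of irreflexive worlds. Restrict
  it to that path, and add no true letters and no beliefs. This gives
  a serial irreflexive $M\in\K$. On a range that contains all
  singletons, $\Ver$ gives the empty verdict, so no other verdict can
  be stable. On the range $\{\emptyset,W\}$ it gives $W$, so the empty
  verdict is not stable either.
\end{proof}

\subsection{The Solutions of (Ver)}

A \emph{bare case} has no true letters, no beliefs, and no further
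vocabulary, so it is just a binary relation. A \emph{clause} is a pair
$(I,J)$ of subsets of $\omega$. A set $Z\subseteq\omega$
\emph{satisfies} it if $I\cap Z\neq\emptyset$ or $J\not\subseteq Z$.

\begin{theorem}[Clauses]\label{thm:clauses}
  For every countable set of clauses there is a bare case, with
  distinct worlds $b_0,b_1,\dots$ and a set $H$ of other worlds, in
  which the solutions of $\Ver$ are exactly the sets
  $H\cup\{b_i\mid i\in Z\}$ such that $Z$ satisfies all the clauses.
\end{theorem}
\begin{proof}
  The worlds are listed below, with $i,n\in\omega$. Those under the
  middle line are added separately for each clause $(I,J)$. The last
  column gives the length of a shortest path, counted in edges, to a
  world without successors.
  \[
  \begin{array}{l|l|c}
    \text{world}&\text{successors}&\text{distance}\\\hline
    o & o & \infty\\
    b_i & o & \infty\\
    c_0 & \text{none} & 0\\
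    c_{n+1} & c_{n+1},\ c_n & n+1\\
    e_n & c_{n+1} & n+2\\\hline
    u & c_0,\ \text{and }b_i\text{ for }i\in I & 1\\
    u_n & c_0,\ \text{and }e_n\text{ if }I\neq\emptyset & 1\\
    v & c_2,\ \text{and }b_j\text{ for }j\in J & 3\\
    v^* & c_2,\ \text{and }o\text{ if }J\neq\emptyset & 3\\
    w_n & u_n,\ v^*,\ \text{and }w_m\text{ for }m<n & 2\\
    w & u,\ v,\ \text{and all }w_n & 2
  \end{array}
  \]
  For finite $k$, distance $k$ is expressed by a statement $d_k$ that
  does not use the atom $r$. Put $H=\{o,c_1,c_2,\dots\}$. The
  following hold under every verdict.
  \begin{itemize}
  \item The reason is veridical on $H$, since these worlds are
    reflexive.
  \item It is not veridical at $c_0$, $e_n$, $u$, $u_n$, $v$, or
    $v^*$, since each has a finite distance that none of its
    successors has.
  \item It is not veridical at $w_n$. Put $\chi_0=d_2$ and
    $\chi_{k+1}=d_2\land\may{r}\chi_k$. Then $\chi_k$ holds at $w_m$
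    iff $m\geq k$, so $\chi_n$ holds at $w_n$ and at none of its
    successors.
  \end{itemize}
  So we need only consider verdicts $A$, identified with $A(r)$, that
  include $H$ and exclude the worlds in the last two items. For these,
  (Ver) holds at every $b_i$. If $b_i\in A$, then $b_i$ agrees with
  its successor $o$ on all statements. If $b_i\notin A$, then
  $\lnot r$ separates it from $o$. Let $Z=\{i\mid b_i\in A\}$. It
  remains to examine the world $w$ of each clause.

  Suppose $Z$ satisfies the clause. Then
  \[
    d_2\land\bigl(\may{r}(d_1\land\may{r}r)\lor
      \may{r}(d_3\land\may{r}\lnot r)\bigr)
  \]
  holds at $w$, by way of $u$ or $v$. It fails at $u$ and $v$ because
  of $d_2$. It fails at each $w_n$, because no successor of $u_n$ is
  in $A$ and every successor of $v^*$ is. So (Ver) holds at $w$ iff
  $w\notin A$.

  Suppose $Z$ does not satisfy the clause. If $w\in A$, then $r$ holds
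  at $w$ and at none of its successors, contrary to (Ver). Assume
  $w\notin A$. Write $y\sim_n z$ if $y$ and $z$ agree on all
  statements of modal depth at most $n$. For $y\sim_{n+1}z$ it
  suffices that they agree on the atom $r$ and that each successor of
  either is $\sim_n$ to a successor of the other. By induction,
  $c_m\sim_n o$ for $m>n$. For $i\in I$ we have $b_i\notin A$, so
  $e_m\sim_n b_i$ for $m\geq n$. Hence $u_m\sim_n u$ for $m\geq n$.
  For $j\in J$ we have $b_j\in A$, so $v^*\sim_n v$ for every $n$.

  We show by induction on $n$ that $w_m\sim_n w$ whenever $m\geq n$.
  For $n=0$, both worlds are outside $A$. For $m\geq n+1$, match $u_m$
  with $u$, match $v^*$ with $v$, and match each $w_k$ with $k<m$ to
  itself. The remaining successors of $w$ are the $w_k$ with
  $k\geq m$, and $w_k\sim_n w\sim_n w_{m-1}$ by the induction
  hypothesis. So $w_m\sim_{n+1}w$.

  Thus each statement true at $w$ is true at one of its successors.
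  The reason is veridical at $w$, again contrary to (Ver).
\end{proof}

\begin{corollary}\label{cor:borel}
  Regard the bare cases with world set $\omega$ as points of
  $2^{\omega\times\omega}$.
  \begin{enumerate}
  \item[(a)] The set of those in which $\Ver$ has a solution is
    $\mathbf{\Sigma}^1_1$-complete.
  \item[(b)] No Borel function $F:2^{\omega\times\omega}\to\wp(\omega)$
    returns the solution in all those with exactly one solution. In
    particular, no formula of $L_{\omega_1\omega}$ defines it in all of
    them.
  \end{enumerate}
\end{corollary}
\begin{proof}
  We use three standard facts \cite{Kec95}. The trees on $\omega$ with
  an infinite branch form a $\mathbf{\Sigma}^1_1$-complete set. No
  Borel set has every Borel subset of $2^\omega$ as a continuous
  preimage. Formulas of $L_{\omega_1\omega}$ define Borel sets of
  structures. Below, clauses are written as disjunctions.

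  (a) Being a solution is a Borel condition on the relation and the
  verdict, so the set is analytic. Given a tree $S$ on $\omega$, take
  a variable $z_s$ for each finite sequence $s$. Take the clause
  $z_\emptyset$, and for each $s$ take
  $\lnot z_s\lor\bigvee_k z_{s^\frown k}$ if $s\in S$ and $\lnot z_s$
  otherwise. These clauses are satisfiable iff $S$ has an infinite
  branch. With a fixed numbering of the worlds, the case from
  Theorem~\ref{thm:clauses} depends continuously on $S$.

  (b) Every Borel set $E\subseteq2^\omega$ has a countable
  well-founded construction from the sets $\{x\mid x(k)=1\}$ by the
  operation ``complement of a countable union.'' Take a variable $z_i$
  for each node of the construction, with $z_0$ for $E$. For a node
  $i$ with inputs $I_i$, take the clause
  $z_i\lor\bigvee_{j\in I_i}z_j$ and the clauses
  $\lnot z_i\lor\lnot z_j$ for $j\in I_i$. Given $x$, take $z_i$ or
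  $\lnot z_i$ for each leaf according to whether $x$ lies in its set,
  and take $\lnot z_i$ for any unused variable. These clauses have
  exactly one satisfying assignment, and it makes $z_0$ true iff
  $x\in E$. Number the worlds independently of $x$, with $b_0$ as $0$.
  The resulting case $C_x$ depends continuously on $x$ and has exactly
  one solution. If $F$ existed, then every Borel $E$ would be a
  continuous preimage of the Borel set $\{C\mid0\in F(C)\}$, which is
  impossible.
\end{proof}

\end{document}
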